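# Estimating Unknown Degrees of Homogeneity in Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric estimators that impose homogeneity usually take the degree, and hence returns to scale, as given. We estimate the degrees when the regression function is a sum of $m$ homogeneous functions of the same inputs. The degrees are separated. The components are $\beta$-smooth in $q$ input ratios and covariates, the unknown design density is $\kappa$-smooth with $\beta\le 1+\kappa$, and both are bounded away from zero.

We show that the degrees can be estimated at the parametric rate exactly when $q\le 2(\beta+\kappa)$. We determine the minimax rate, up to constants, if $m\le2$, if $\kappa\ge\beta/4$, or if the density is merely bounded ($\kappa=0$). The usual semiparametric benchmark can be unattainable: two components already produce a third, slower regime. For $\kappa=0$ and $q>2\beta$ the rate is $n^{-(m+1)\beta/(mq+2\beta)}$, so every additional component lowers the exponent. In the remaining range we give upper and lower bounds that need not coincide.

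## 1 Introduction

The degree of homogeneity of a production function measures returns to scale, which is often the quantity that an empirical study sets out to learn. Tripathi and Kim (2003) show that homogeneity removes one dimension from a nonparametric regression. Härdle, Kim and Tripathi (2001) combine it with additive separability and estimate the components by marginal integration. Both papers take the degree as known. In the second, the application to economies of scale is carried out with the degree of the variable inputs fixed at one.

We ask how accurately the degrees can be learned from data. The model is

$$Y_i=f_1(X_i,Z_i)+\dots+f_m(X_i,Z_i)+\varepsilon_i,\qquad f_j(\lambda x,z)=\lambda^{\alpha_j}f_j(x,z),\tag{1.1}$$

where $X_i$ is a vector of $d$ positive inputs and $Z_i$ is an optional vector of covariates. Neither the functions nor the degrees $\alpha_1<\dots<\alpha_m$ are known. The components may share all their arguments, because distinct degrees tell them apart. A fixed cost, for instance, is a component of degree zero.

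A numeraire turns (1.1) into a varying coefficient model with unknown exponents. Root-$n$ theory for related models is in Robinson (1988), Chamberlain (1992) and Fan and Huang (2005). When the dimension $q$ is large relative to the smoothness, the benchmark is the rate $n^{-2s/(2s+q)}$ of Robins et al. (2008, 2009). Here $s$ is the sum of the smoothness indices of the two nuisance functions, which for us is $\beta+\kappa$. Their general upper bounds need enough smoothness of the covariate density. Recent preprints by Aronow and Lopatto (2026) and Dobriban et al. (2026) treat rough densities in the estimation of an error variance.

For one component we recover the benchmark. For two components it is unattainable when $\kappa<\beta/2$ and $q$ is large, and we find the rate that replaces it. For merely bounded densities we find the rate for every $m$. These statements require separated degrees and $\beta\le1+\kappa$, and none involves a logarithmic factor. We know of no earlier minimax result for (1.1).

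Our estimator eliminates the components with a determinant, as in Prony's method and in Chamberlain's treatment of panels with random coefficients. The integral of the determinant is estimated at several resolutions, following Kerkyacharian and Picard (1996) and Tchetgen et al. (2008).

The lower bounds randomize the design together with the regression function, as in Robins et al. (2009) and Kennedy et al. (2024). They match moments, as in Lepski, Nemirovski and Spokoiny (1999). We also recall signed mixtures of design densities being used in the recent work on variance estimation. What homogeneity contributes is that $m$ power functions interpolate a smooth function stably at any $m$ firm sizes.

Section 2 describes the estimator and Section 3 states the results. Section 4 applies them to production functions. The proofs are in the Appendix.

## 2 Estimation

### 2.1 Numeraire and a Determinant Restriction

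Take the geometric mean of the inputs as numeraire, and let $T=d^{-1}\sum_k\log X_k$. Let $U\in\mathbb R^q$ collect $Z$ and the ratios $\log(X_k/X_d)$, $k<d$. Then (1.1) becomes

$$Y_i=f(T_i,U_i)+\varepsilon_i,\qquad f(t,u)=\sum_{j=1}^m e^{\alpha_jt}g_j(u).\tag{2.1}$$

We take the support of $(T,U)$ to be $[0,1]^{1+q}$, with $q\ge1$, and write $p$ for its density.

For a trial vector $a$, put $v_a(t)=(e^{a_1t},\dots,e^{a_mt})$. If $m+1$ firms share the same $u$, the matrix with rows $(v_a(t_l),f(t_l,u))$ is singular at $a=\alpha$. We use an averaged form of this restriction.

Fix disjoint closed intervals $I_{kl}\subset[0,1]$ of positive length, for $1\le k\le m$ and $0\le l\le m$, arranged in lexicographic order. Fix a smooth nonzero function $\omega\ge0$, supported in a ball of small radius $\varrho$ around the center $u^*$ of $[0,1]^q$. Define

$$\mu_{kl}(u;a)=\omega(u)\int_{I_{kl}}\big(v_a(t),f(t,u)\big)p(t,u)\,dt,\qquad D_k(a)=\int\det(\mu_{k0},\dots,\mu_{km})\,du .\tag{2.2}$$

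The vector $D=(D_1,\dots,D_m)$ vanishes at $\alpha$, whatever $p$ and the $g_j$ are.

### 2.2 Two-Step Procedure

The procedure uses the smoothness indices $\beta$ and $\kappa$. Put $s=\beta+\kappa$ and $\vartheta=(1-\kappa/\beta)_+$. With the convention $0^0=1$, define

$$\rho_r=\frac{r+1}{2+(q/s)\sum_{k=0}^{r-1}\vartheta^k},\qquad \rho=\min_{0\le r\le m}\rho_r,\qquad \delta=n^{-\rho}.\tag{2.3}$$

Form disjoint subsamples $\mathcal N_0,\dots,\mathcal N_m$ of size $n'=\lfloor n/(m+1)\rfloor$. Let $\hat\mu_{kl}$ be the vector measure that puts mass

$$\omega(U_i)\,1\{T_i\in I_{kl}\}\,\big(v_a(T_i),Y_i\big)/n'$$

at $U_i$, for each $i\in\mathcal N_l$.

If $\kappa=0$, let $K$ average over the cells of a cubic grid of mesh $h\asymp\delta^{1/\beta}$, and set

$$\hat D_k(a)=\int\det(K\hat\mu_{k0},\dots,K\hat\mu_{km})\,du .$$

If $\kappa>0$, we use several resolutions. Regard $[0,1]^q$ as a torus. Let $K_j$ multiply the Fourier coefficient at frequency $\xi$ by $\chi(2^{-j}\xi)$, where $\chi$ is smooth and even, equals one for $|\xi|\le1$, and vanishes for $|\xi|\ge2$. Put

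$$J=\lfloor q^{-1}\log_2n\rfloor,\qquad \Delta_J=K_J,\qquad \Delta_j=K_j-K_{j-1}\quad(j>J).$$

Let $\Lambda=\log_2(1/\delta)$, $\bar\kappa=\min(\kappa,s/2)$ and $\bar\beta=s-\bar\kappa$, so that $\vartheta=1-\bar\kappa/\bar\beta$. For an integer vector $\mathbf j=(j_0,\dots,j_m)$ with entries at least $J$, write $i_0\ge\dots\ge i_m$ for its sorted entries, and put

$$y_k=\Lambda-\bar\beta i_k-\bar\kappa\Big(i_1+\sum_{l=1}^{k-1}i_l\Big),\qquad 1\le k\le m .$$

For a small constant $\eta>0$, let $\mathcal J$ be the finite set of those $\mathbf j$ for which $2^{i_0-i_1}\le4m$ and

$$y_k\ge-\eta\sum_{l=1}^{k-1}|y_l|\qquad\text{for every }k\ge1\text{ with }i_k>J.\tag{2.4}$$

We then set

$$\hat D_k(a)=\sum_{\mathbf j\in\mathcal J}\int\det(\Delta_{j_0}\hat\mu_{k0},\dots,\Delta_{j_m}\hat\mu_{km})\,du.\tag{2.5}$$

In the first step, $\hat\alpha$ minimizes $|\hat D(a)|$ over the parameter set.

In the second step we fit the components at a point $u$. With $h_n=n^{-1/(2\beta+q)}$, minimize

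$$\sum_{i:\,|U_i-u|\le h_n}\Big\{Y_i-\sum_j e^{a_jT_i}P_j\big((U_i-u)/h_n\big)\Big\}^2$$

over polynomials $P_j$ of degree less than $\beta$. Put $\hat f_j(t,u;a)=e^{a_jt}P_j(0)$, and evaluate this at $a=\hat\alpha$.

## 3 Asymptotic Theory

For $\beta>0$, the norm of $C^\beta$ bounds the derivatives of order less than $\beta$ and the Hölder constants of the highest of them. Thus $C^1$ means Lipschitz. For exponent zero we use the supremum norm and require no continuity. Fix $\sigma>0$ and $B\ge2$.

**A1.** The observations are i.i.d., $E(\varepsilon\mid T,U)=0$, and $E(\varepsilon^2\mid T,U)\le\sigma^2$.

**A2.** The vector $\alpha$ lies in a known compact subset $\mathcal A$ of $\{a_1<\dots<a_m\}$ with nonempty interior.

**A3.** For every $j$, $\|g_j\|_{C^\beta}\le B$ and $|g_j|\ge1/B$.

**A4.** For every $t$, $\|p(t,\cdot)\|_{C^\kappa}\le B$ and $p(t,\cdot)\ge1/B$.

Let $\mathcal R_n$ be the minimax root mean squared error for $\alpha$ over all distributions satisfying A1–A4. The constants $c,C>0$ depend only on $m,q,\beta,\kappa,\sigma,B$ and $\mathcal A$, and $n$ is taken to be large.

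**Theorem 1.** *Under A1–A4 with $\beta\le1+\kappa$, and for sufficiently small constants $\varrho$ and $\eta$,*

$$E|\hat\alpha-\alpha|^2\le Cn^{-2\rho}.$$

This rate is always fast enough to dispense with the assumption of known degrees in the second step.

**Corollary 2.** *Under the conditions of Theorem 1, at every interior point $(t,u)$,*

$$\hat f_j(t,u;\hat\alpha)-\hat f_j(t,u;\alpha)=o_p\big(n^{-\beta/(2\beta+q)}\big).$$

*Both estimators converge to $e^{\alpha_jt}g_j(u)$ at rate $n^{-\beta/(2\beta+q)}$.*

For the lower bound, define

$$\rho_r'=\frac{r+1}{2+rq/(\beta+r\kappa)},\qquad \bar\rho=\min\{\rho_0',\dots,\rho_m',\ \rho_{\min(m,2)}\}.$$

**Theorem 3.** *For all $\beta>0$ and $\kappa\ge0$, we have $\mathcal R_n\ge cn^{-\bar\rho}$. This remains true if the errors are $N(0,\sigma^2)$ and independent of the regressors, and $\alpha_1,\dots,\alpha_{m-1}$ are known.*

Our main conclusion combines the two theorems.

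**Corollary 4.** *Let $\beta\le1+\kappa$.*

*(i) $\mathcal R_n\asymp n^{-1/2}$ if and only if $q\le2(\beta+\kappa)$.*

*(ii) If $m\le2$, or $\kappa\ge\beta/4$, or $\kappa=0$, then $\mathcal R_n\asymp n^{-\rho}$.*

*(iii) In particular, if $\kappa=0$ and $q>2\beta$, then for every $m$,*

$$\mathcal R_n\asymp n^{-(m+1)\beta/(mq+2\beta)}.$$

For $m=2$, part (ii) gives the following three regimes. The same table holds for every $m\ge2$ when $\kappa\ge\beta/4$.

| Regime | Minimax exponent |
|---|---|
| $q\le2s$ | $1/2$ |
| $q(1-2\kappa/\beta)\le2s<q$ | $\dfrac{2s}{2s+q}$ |
| $2s<q(1-2\kappa/\beta)$ | $\dfrac{3s}{2s+q(2-\kappa/\beta)}$ |

The new exponents count informative groups of firms. When $\kappa=0$, a group needs $m+1$ firms whose values of $U$ agree to within $h=\delta^{1/\beta}$. There are about $n(nh^q)^m$ such groups, and accuracy $\delta$ requires $\delta^{-2}$ of them.

In the last row of the table the informative groups have two scales. Two firms lie within $h=\delta^{1/s}$ of each other, and a third lies within $h^{1-\kappa/\beta}$ of them.

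## 4 Application

### 4.1 Setup

Consider a technology with $d\ge2$ inputs and no further covariates, so that $q=d-1$. Suppose that output is the sum of $m$ homogeneous activities with positive degrees, each satisfying free disposal. We assume no smoothness of the activities or of the design density.

### 4.2 Results

**Corollary 5.** *Assume A1, A2 with $\mathcal A\subset(0,\infty)^m$, and $1/B\le p\le B$. Suppose that each $f_j$ is nondecreasing on $(0,\infty)^d$, with $1/B\le f_j(1,\dots,1)\le B$. Then the minimax rate for $\alpha$ is*

$$n^{-1/2}\quad\text{if }d\le3,\qquad\qquad n^{-(m+1)/(m(d-1)+2)}\quad\text{if }d\ge4 .$$

With five inputs the exponents for one, two and three activities are $1/3$, $3/10$ and $2/7$. Smoothness changes the picture. If the components and the density have two bounded derivatives, Corollary 4 gives the parametric rate exactly when $d\le9$. Beyond that the rate is $n^{-8/(d+7)}$, for every $m$.

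The livestock specification of Härdle, Kim and Tripathi has four variable inputs and one fixed input. It is a submodel of (1.1) with $m=2$, $q=4$ and $\alpha_1=0$. Under A1–A4 with $\beta=1$, Theorem 1 gives the exponent

$$\frac{3(1+\kappa)}{10-2\kappa}\quad(0\le\kappa\le\tfrac15),\qquad \frac{1+\kappa}{3+\kappa}\quad(\tfrac15\le\kappa\le1),\qquad \frac12\quad(\kappa\ge1).$$

These exponents are optimal in (1.1). We do not claim that the first two are optimal when the components are known to depend on disjoint sets of inputs.

## 5 Conclusion

Under A1–A4 with $\beta\le1+\kappa$, estimating the degrees costs nothing to first order in the local polynomial estimates of the components. The attainable accuracy for the degrees themselves depends on the smoothness of the design and, for rough designs, on the number of components.

Three cases remain unresolved. When $m\ge3$ and $0<\kappa<\beta/4$, our two bounds can differ. When $\beta>1+\kappa$, the lower bound holds but we have not matched it in general. Finally, our constants deteriorate as two degrees approach each other.

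## 6 Appendix

We repeatedly use the following consequence of Rolle's theorem.

**(Z)** A nonzero linear combination of $k$ distinct real exponentials has at most $k-1$ real zeros, counted with multiplicity.

### 6.1 Upper Bound

**Lemma 1 (Identification).** *If $\varrho$ is small enough, then $|D(a)|\ge c|a-\alpha|$ for all $a\in\mathcal A$.*

*Proof.* Let $P_a(z)=\prod_j(z-a_j)$. For $t_0<\dots<t_m$ and a smooth function $F$, let $[F]$ be the determinant with rows $(v_a(t_l),F(t_l))$.

If $[F]=0$, then by (Z) the function $F$ agrees at all the nodes with a combination of the $e^{a_jt}$. Apply Rolle's theorem to each factor $\partial_t-a_j=e^{a_jt}\partial_te^{-a_jt}$ in turn. It follows that $P_a(\partial_t)F$ vanishes somewhere in $[t_0,t_m]$.

Let $F_0$ solve $P_a(\partial_t)F_0=1$ with zero initial conditions. Then $[F_0]\neq0$. By continuity $[F_0]$ has constant sign, and it is bounded away from zero for $a\in\mathcal A$ and $t_l\in I_{kl}$. Applying the preceding paragraph to $F-([F]/[F_0])F_0$ gives the mean value formula of Pólya (1922):

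$$[F]=[F_0]\,\big(P_a(\partial_t)F\big)(\xi)\qquad\text{for some }\xi\in[t_0,t_m].$$

Now put

$$\Psi(t,u)=P_a(\partial_t)f(t,u)=\sum_jP_a(\alpha_j)g_j(u)e^{\alpha_jt},\qquad M=\max_j|P_a(\alpha_j)| .$$

On the support of $\omega$ we have $|\Psi(t,u)-\Psi(t,u^*)|\le CM\varrho^{\beta\wedge1}$. By multilinearity, $D_k(a)$ is the integral of $[f(\cdot,u)]$ against the nonnegative weight $\prod_l\omega(u)p(t_l,u)$, with $t_l\in I_{kl}$. Hence there is a point $\xi_k$ in the convex hull of $\bigcup_lI_{kl}$ such that

$$|D_k(a)|\ge c\Big(\int\omega^{m+1}\Big)\big\{|\Psi(\xi_k,u^*)|-CM\varrho^{\beta\wedge1}\big\}.$$

These $m$ hulls are disjoint. By (Z) and compactness, the matrix $(e^{\alpha_j\xi_k})$ has a bounded inverse. Therefore $\max_k|\Psi(\xi_k,u^*)|\ge cM$ by A3, and a small $\varrho$ gives $|D(a)|\ge cM$.

Finally, the map $a\mapsto(P_a(\alpha_j))_j$ vanishes on $\mathcal A$ only at $\alpha$, where its Jacobian is diagonal and nonsingular. Compactness of $\mathcal A\times\mathcal A$ gives $M\ge c|a-\alpha|$. ∎

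**Lemma 2 (Bias).** *If $\beta\le1+\kappa$, then $|E\hat D(\alpha)|\le C\delta$, and $|E\hat D(a)|\ge c|a-\alpha|-C\delta$ for all $a\in\mathcal A$.*

*Proof.* The subsamples are independent, so taking expectations replaces each $\hat\mu_{kl}$ by $\mu_{kl}$.

Suppose first that $\kappa=0$, so that $\beta\le1$. Up to an error $O(h^\beta)$, the row $K\mu_{kl}$ is the row in (2.2) with $\omega p$ replaced by $K(\omega p)$. This weight lies between $K\omega/B$ and $BK\omega$. The proof of Lemma 1 applies to it unchanged, and both claims follow.

Now let $\kappa>0$. Fix one coordinate of $D$, and write $D_{\mathbf j}$ for the expectation of the term indexed by $\mathbf j$ in (2.5). The rows and their derivatives in $a$ are bounded in $C^{\beta\wedge\kappa}$, uniformly on a cube containing $\mathcal A$. Thus $D=\sum_{\mathbf j}D_{\mathbf j}$ converges absolutely, and

$$\sum_{\mathbf j\ne(J,\dots,J)}|\nabla_aD_{\mathbf j}|\le C2^{-J(\beta\wedge\kappa)}.$$

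Since $(J,\dots,J)\in\mathcal J$, the function $E\hat D-D$ has Lipschitz constant $o(1)$. By Lemma 1 it suffices to prove

$$\Big|\sum_{\mathbf j\notin\mathcal J}D_{\mathbf j}(\alpha)\Big|\le C\delta .\tag{6.1}$$

We need a standard commutator bound. For periodic $g$ and $b$, bounded in $C^\beta$ and $C^\kappa$ respectively,

$$\|K_j(gb)-gK_jb\|_\infty\le C2^{-j\beta}.\tag{6.2}$$

Indeed, $K_j$ is convolution with a Schwartz kernel of width $2^{-j}$ whose moments of positive order vanish. Write

$$g(u-v)-g(u)=P(v)+O(|v|^\beta),\qquad b(u-v)=Q(v)+O(|v|^\kappa),$$

where $P$ and $Q$ are Taylor polynomials and $P(0)=0$. The product $PQ$ integrates to zero against the kernel. The remainder contributes $O(2^{-j\beta}+2^{-j(1+\kappa)})$, which proves (6.2). We may make the $g_j$ periodic by cutting them off outside the support of $\omega$.

Terms with $2^{i_0-i_1}>4m$ vanish, because the frequencies of the finest row exceed all frequencies in a product of the other rows.

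For each remaining $\mathbf j\notin\mathcal J$, order the rows by decreasing level, breaking ties by row number. Let $k$ be the first index at which (2.4) fails. Group together the terms that have the same $k$ and the same rows and levels in positions $0,\dots,k$. Within a group, each other row runs through all levels from $J$ to either $i_k$ or $i_k-1$. The group therefore sums to one determinant, in which those other rows carry $K_{i_k}$ or $K_{i_k-1}$.

At each $u$, subtract $g_j(u)$ times column $j$ from the last column, for every $j$. By (6.2), the last entry of a row at level $i$ becomes $O(2^{-\beta i})$. Its other entries are $O(2^{-\kappa i})$ if the row is in one of the positions $0,\dots,k$, and are $O(1)$ otherwise. So the group is bounded by

$$C\max_{0\le l\le k}2^{-\beta i_l-\kappa\sum_{0\le l'\le k,\ l'\ne l}i_{l'}}\le C\delta\,2^{y_k}.$$

For the last inequality, note that the maximum occurs at $l=k$ if $\kappa\le\beta$, and at $l=0$ otherwise.

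Each $y_k$ is affine in $i_k$ with a fixed negative slope, and it involves no later level. Summing over those $i_k$ that violate (2.4) gives at most $C\delta\,2^{-\eta\sum_{l<k}|y_l|}$. Summing next over $i_{k-1},\dots,i_1$ gives $C\delta$. There are boundedly many choices of $k$, of the row order, and of $i_0-i_1$. This proves (6.1). ∎

**Lemma 3 (Stochastic term).** $E\sup_{a\in\mathcal A}|\hat D(a)-E\hat D(a)|^2\le C\delta^2$.

*Proof.* By Sobolev's inequality on a cube containing $\mathcal A$, it suffices to bound the variances of $\hat D(a)$ and of its derivatives in $a$ up to order $m$.

Let $\kappa>0$. Expanding a determinant or one of its derivatives gives boundedly many integrals $\int Z_0\cdots Z_m\,du$. The $Z_l$ are independent, and we order them by level. Each is $\Delta_{i_l}$ applied to a weighted empirical measure whose weights have bounded conditional second moments. Consequently

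$$|EZ_l(u)|\le C,\qquad EZ_l(u)^2\le C(1+2^{qi_l}/n),\qquad \operatorname{Var}\int Z_lF\le C\|F\|_2^2/n$$

for every fixed $F$. Use the decomposition

$$\prod_lZ_l-\prod_lEZ_l=\sum_{k=0}^m(Z_k-EZ_k)\prod_{l<k}EZ_l\prod_{l>k}Z_l,$$

and condition the $k$th summand on the $Z_l$ with $l>k$. This yields

$$\operatorname{Var}\int Z_0\cdots Z_m\le\frac Cn\prod_{l=1}^m(1+2^{qi_l}/n).\tag{6.3}$$

When $\kappa=0$, the same calculation gives the bound $Cn^{-1}(1+1/(nh^q))^m\le C\delta^2$, which settles that case.

For $\kappa>0$ we must sum the standard deviations over $\mathcal J$. Put

$$J^*=q^{-1}\log_2n,\qquad b_k=\vartheta^{k-1}\Lambda/s,\qquad V^*=\sum_{k=1}^m(b_k-J^*)_+ .$$

The $b_k$ decrease, so definition (2.3) is equivalent to

$$qV^*=\max_{0\le r\le m}q\sum_{k\le r}(b_k-J^*)=\log_2n-2\Lambda .\tag{6.4}$$

In particular $V^*<J^*$ and $b_1<2J^*$. All these quantities are fixed multiples of $\log n$.

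Suppose that exactly $r$ of $i_1,\dots,i_m$ exceed $J$, and let $V=\sum_{k=1}^r(i_k-J^*)$. By (6.3) and (6.4), the standard deviation of the corresponding term is at most $C\delta\,2^{q(V-V^*)/2}$. There are boundedly many terms with $r=0$, so assume $r\ge1$.

Put $x_k=b_k-i_k$. Since $\bar\beta b_{k+1}=(\bar\beta-\bar\kappa)b_k$, we have $y_k=\bar\beta x_k+\bar\kappa(x_1+\sum_{l=1}^{k-1}x_l)$. Solving this recursion gives $x_1=y_1/s$ and

$$\sum_{k=1}^rx_k=(2\vartheta^{r-1}-1)x_1+\frac1{\bar\beta}\sum_{k=2}^r\vartheta^{r-k}y_k.\tag{6.5}$$

*Case $b_r\ge J^*$.* Here $\vartheta^{r-1}>1/2$, so all coefficients in (6.5) are positive. Condition (2.4) implies $y_k\ge|y_k|-2\eta\sum_{l\le r}|y_l|$. For small $\eta$ we obtain

$$V\le V^*-c\sum_{k\le r}|y_k| .$$

These terms sum to at most $C\delta$.

*Case $b_r<J^*$.* Condition (2.4) gives $J^*<i_1\le b_1$. Hence $r\ge2$, $0\le x_1\le b_1-J^*$, and $|y_k|\le C\log n$. By (6.5),

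$$V-V^*\le b_r-J^*-(2\vartheta^{r-1}-1)x_1+C\eta\log n .$$

The right side is affine in $x_1$. Apart from its last term, its values at the two endpoints are $b_r-J^*$ and $(1-\vartheta^{r-1})(b_1-2J^*)$. Both are negative multiples of $\log n$, because $\vartheta<1$. For small $\eta$, each such term is therefore at most $C\delta n^{-c}$. There are only $O((\log n)^m)$ of them. ∎

**Proof of Theorem 1.** Since $|\hat D(\hat\alpha)|\le|\hat D(\alpha)|$, Lemma 2 gives

$$c|\hat\alpha-\alpha|\le C\delta+2\sup_a|\hat D(a)-E\hat D(a)| .$$

Now apply Lemma 3. ∎

**Proof of Corollary 2.** Divide the normal equations by $nh_n^q$. At $a=\alpha$ their matrix differs by $o_p(1)$ from its expectation, whose eigenvalues are bounded below by A2 and A4. The coefficients of the equations and their derivatives in $a$ are bounded, uniformly in $a$, by

$$C(nh_n^q)^{-1}\sum_{|U_i-u|\le h_n}(1+|Y_i|)=O_p(1).$$

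The two estimators therefore differ by $O_p(|\hat\alpha-\alpha|)$. The first claim follows from $\rho\ge\min(1/2,\beta/q)>\beta/(2\beta+q)$. At $a=\alpha$, Taylor's formula and A1 give the error $O_p(h_n^\beta+(nh_n^q)^{-1/2})$. ∎

### 6.2 Lower Bound

If the coefficient functions could be chosen after seeing the design, they could absorb a small change of degree at most observations. We show that a prior on the design density reproduces such a choice.

Let $\mathcal F$ be a pointwise bounded family of functions of a finite list of points, each equal to one at the empty list. We say that a function $G$ has *cost* at most $K$ on $\mathcal F$ if every product $G\Phi$, $\Phi\in\mathcal F$, is a countable linear combination of members of $\mathcal F$ whose coefficients have absolute sum at most $K$.

Cost is submultiplicative and countably subadditive. It bounds $|G|$ whenever $\mathcal F$ has a positive member, as it will below. Let $\mathcal P$ be the algebra of polynomials on $[-1,1]$ without constant term, normed by the absolute sum of their coefficients.

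**Lemma 4.**

*(a) Consider an algebra of real functions with a submultiplicative norm that dominates the supremum norm. On lists of length at most $N$, let $\mathcal F$ consist of the functions $\prod_i(1+b(x_i))$ with $\|b\|\le1$. Then $\sum_ia(x_i)$ has cost at most $C_N\|a\|$.*

*(b) Suppose that $G$ vanishes at the empty list and has cost at most $1/4$ on a family $\mathcal F$. Then there is a convex mixture $\Phi_0$ of members of $\mathcal F$ such that $\Phi_0\{1+b(G)\}$ is also such a mixture, for every $b\in\mathcal P$ with $\|b\|\le1$.*

*Proof.* (a) Take $\|a\|=1$, and consider the polynomial

$$(y,z)\mapsto\prod_i\big\{1+yb(x_i)+za(x_i)(1+b(x_i))\big\}.$$

Its derivative in $z$ at $(1,0)$ is the product that we must expand. The degree is at most $N$, so this derivative is a fixed linear combination of the values on a finite grid in $[0,1/3]^2$. Those values belong to $\mathcal F$.

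(b) Choose expansions $G\Phi=\sum_{\Phi'}\mathcal T(\Phi,\Phi')\Phi'$ with absolute row sums at most $1/4$. Starting from one member, with point mass $\pi_1$, only countably many members are reached. Let $\pi$ be the probability vector proportional to $\pi_1\sum_{k\ge0}(2|\mathcal T|)^k$, and let $\Phi_0$ be the corresponding mixture.

Then $\pi|\mathcal T|\le\pi/2$ entrywise, so $\pi(I+b(\mathcal T))$ is nonnegative. It represents $\Phi_0\{1+b(G)\}$. Evaluation at the empty list shows that its total mass is one. ∎

From now on the lists are designs $\mathbf x=(x_i)$, with $x_i=(t_i,u_i)$. We use the norm $A\|b\|_{C^\kappa}$ for functions of $(t,u)$, which is submultiplicative when the constant $A$ is large. We need three terms.

- A *factor* on a window $W\subset\mathbb R^q$ is a function $1+b$, where $b$ has norm at most one and vanishes for $u\notin W$. Let $\mathcal F_W$ be the family of Lemma 4(a) generated by these factors.
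- The *moment function* of a random product of factors $p$ is $\mathbf x\mapsto E\prod_ip(x_i)$.
- A *bump at scale $h$* is supported in a cube of side $Ch$ and has derivatives $O(h^{-l})$ of each order $l$.

Let $\theta$ be a bump at scale $h$ supported in $W$, and let $\gamma$ be smooth on $[0,1]^k$. On designs with at most $N$ points over $W$,

$$\sum_{i_1,\dots,i_k\text{ distinct}}\gamma(t_{i_1},\dots,t_{i_k})\prod_{l=1}^k\theta(u_{i_l})\quad\text{has cost at most }Ch^{-k\kappa}\text{ on }\mathcal F_W.\tag{6.6}$$

To see this, extend $\gamma$ to a smooth periodic function and expand it in products of sines and cosines. The coefficients decay faster than any power of the frequency. By inclusion–exclusion over equal indices, each term is a combination of products of at most $k$ sums $\sum_ia(x_i)$. Each $\|a\|$ is $O(h^{-\kappa})$ times a fixed power of the frequency. Lemma 4(a) gives (6.6).

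**Two interpolation schemes.** Fix a degree vector $\alpha$ and a smooth function $\psi(t)$. For a set $E$ of at most $m$ sample indices, let $I_E$ be the combination of $e^{\alpha_1t},\dots,e^{\alpha_{|E|}t}$ that interpolates $\psi$ at the $t_i$, $i\in E$. Put $I_\emptyset=0$.

The coefficients of $I_E$ are smooth in the nodes, even where nodes coincide. Indeed, when the equations are written in divided differences, their matrix is smooth, and it is nonsingular by (Z). Define

$$\tilde I_E=\sum_{E'\subset E}(-1)^{|E\setminus E'|}I_{E'} .$$

For $i\notin E$ and $|E|<m$, interpolation gives

$$\tilde I_{E\cup\{i\}}(t_i)+\tilde I_E(t_i)=\psi(t_i)\,1\{E=\emptyset\}.\tag{6.7}$$

Let $\varphi_Q$ be bumps at scale $h$, indexed by the cubes $Q$ of a grid of mesh $h$, with $\sum_Q\varphi_Q^2=1$ on $[0,1]^q$. Each scheme specifies a collection of *profiles* $S(u)$ and, for each profile, an approximate interpolant $\Gamma_S$ of $\psi(t)S(u)$. In this subsection $\delta=n^{-\bar\rho}$.

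*Scheme I* applies when $\bar\rho=\rho_r'<1/2$. Put $H=h=\delta^{1/(\beta+r\kappa)}$. Let $w_Q$ be a bump at scale $h$ equal to one on the support of $\varphi_Q$. The profiles are $S=\varphi_Q^2$, and

$$\Gamma_S(t,u)=\varphi_Q(u)^2\sum_{1\le|E|\le r}\tilde I_E(t)\prod_{i\in E}w_Q(u_i).$$

*Scheme II* applies when $m\ge2$ and $\bar\rho=\rho_2<\rho_1$, which forces $\kappa<\beta/2$. Put $h=\delta^{1/s}$ and $H=h^{1-\kappa/\beta}$. Collect the cubes $Q$ into groups $\mathcal G$ according to a grid of mesh $H$. Let $v_{\mathcal G}$ be a bump at scale $H$ equal to one on the supports of all $\varphi_Q$, $Q\in\mathcal G$.

The profiles are $S=v^2$, where $v\equiv1$ or $v$ is one of the $v_{\mathcal G}$. With $\theta_Q=v\varphi_Q$, put

$$\Gamma_S(t,u)=\sum_Q\theta_Q(u)\sum_k\theta_Q(u_k)\tilde I_{\{k\}}(t)+\sum_{\mathcal G}v_{\mathcal G}(u)^2\sum_{Q\in\mathcal G}\sum_{k<l}\theta_Q(u_k)\theta_Q(u_l)\tilde I_{\{k,l\}}(t).$$

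In Scheme I we have $n(nh^q)^r=\delta^{-2}$. In Scheme II we have $n^3h^qH^q=\delta^{-2}$ and $nH^q=n^{-2(1-\rho_2/\rho_1)}$. In both, $nH^q$ is a negative power of $n$.

Call a design *good* if the support of each $w_Q$ (Scheme I) or each $v_{\mathcal G}$ (Scheme II) contains at most $N$ of the $u_i$. Fix $N$ so large that

$$n(nH^q)^N\to0,\qquad nH^{\beta N}\to0.\tag{6.8}$$

By a union bound, an i.i.d. design with density at most $2$ is then good with probability tending to one.

**Lemma 5.** *In either scheme the following hold on good designs.*

*(a) Let $R_i=\sum_S|\Gamma_S(x_i)-\psi(t_i)S(u_i)|$. For an i.i.d. design with density at most $2$,*

$$E\Big[1\{\text{good}\}\sum_iR_i^2\Big]\le C\delta^{-2}.$$

*(b) There is a decomposition*

$$\delta\,\Gamma_S(t,u)=\sum_{\iota:\,S(\iota)=S}G_\iota(\mathbf x)\,F_\iota(u)\,e^{\alpha_{j(\iota)}t},$$

*with $\|F_\iota\|_{C^\beta}\le C$ and $\|F_\iota\|_\infty\le CH^\beta$. Each $G_\iota$ vanishes at the empty list and has cost at most $C$ on a family of moment functions. The supports of all the $F_\iota$, and the windows of all the factors involved, have bounded overlap. If $j(\iota)=m$, then $F_\iota$ is $H^\beta$ times a profile.*

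*Proof.* (a) In Scheme I, $w_Q(u_i)=1$ whenever $\varphi_Q(u_i)\ne0$. Pair $E$ with $E\cup\{i\}$ and apply (6.7). What remains is $\psi(t_i)S(u_i)$, together with the terms for which $|E|=r$ and $i\notin E$. So $R_i=0$ unless $r$ other points lie within $Ch$ of $u_i$.

In Scheme II, the terms with $k=i$ in the first sum give $\psi(t_i)S(u_i)$. By (6.7), its other terms cancel the pairs in the second sum that contain $i$. So $R_i=0$ unless two other points lie within $Ch$ of each other and within $CH$ of $u_i$.

On good designs $R_i\le C$. The expected number of nonzero $R_i$ is at most $Cn(nh^q)^r$ in Scheme I and at most $Cn^3h^qH^q$ in Scheme II. Both equal $C\delta^{-2}$.

(b) Expand the $\tilde I_E$ in exponentials and discard terms that vanish identically. In Scheme I take $F_\iota=h^\beta\varphi_Q^2$. By (6.6), the coefficient has cost at most $C\delta h^{-\beta-r\kappa}=C$. In the first sum of Scheme II take $F_\iota=h^\beta\theta_Q$, which gives cost at most $C\delta h^{-\beta-\kappa}=C$. There $j(\iota)=1<m$.

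In the second sum take $F_\iota=H^\beta v_{\mathcal G}^2$. Since $\delta H^{-\beta}=h^{2\kappa}$, (6.6) lets us write the coefficient as $C\sum_{Q\in\mathcal G}G_Q$. Each $G_Q$ has cost at most $1/4$ on the window $\operatorname{supp}\varphi_Q$.

Apply Lemma 4(b) on each of these windows, using independent factors and a common polynomial $b\in\mathcal P$. The product of the factors has moment function

$$\Big(\prod_{Q\in\mathcal G}\Phi_Q\Big)\prod_{Q\in\mathcal G}\{1+b(G_Q)\},\qquad\|b\|\le1,$$

where the $\Phi_Q$ do not depend on $b$. On a good design only boundedly many $G_Q$ are nonzero. Apply Lemma 4(a) to the algebra $\mathcal P$ and to the list of these nonzero values. It shows that $\sum_QG_Q$ has bounded cost on this family.

Finally, only boundedly many profiles meet any given bump, which gives the bounded overlap. ∎

**Proof of Theorem 3.** Take Gaussian errors. If $\bar\rho=1/2$, take $g_j\equiv1$, the uniform design, and two values of $\alpha_m$ at distance $cn^{-1/2}$. The two-point bound then applies. Otherwise one of the two schemes applies, because $\rho_1'=\rho_1$.

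*Step 1: regression functions.* Let $\alpha^0$ be an interior point of $\mathcal A$. Obtain $\alpha^1$ by adding $\tau=c_2\delta$ to its last coordinate, and put

$$\psi(t)=\big(e^{\alpha^1_mt}-e^{\alpha^0_mt}\big)/\tau .$$

Every derivative of $\psi$ is bounded uniformly in $\tau\le1$. Apply Lemma 5 at $\alpha^\nu$ for $\nu=0,1$, and call the coefficients $G^\nu_\iota$. The functions $F_\iota$ are the same for both values of $\nu$.

Let all $\lambda^\nu_\iota$ be independent and uniform on a grid $\mathcal L$ of $N+1$ points in $[-1,1]$. Define

$$g^\nu_j=\frac12+c_1\sum_{\iota:\,j(\iota)=j}\lambda^\nu_\iota F_\iota,\qquad f^\nu=\sum_je^{\alpha^\nu_jt}(g^0_j+g^1_j),\qquad f^*=\sum_{\nu,j}e^{\alpha^\nu_jt}g^\nu_j .$$

For small $c_1$, the function $f^\nu$ satisfies A3 and has degrees $\alpha^\nu$. The function $f^*$ serves only for comparison. We have

$$f^*-f^\nu=(-1)^\nu\tau\psi\,g_m^{1-\nu}=\tau\psi\sum_Sz^\nu_SS.\tag{6.9}$$

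The last equality uses the final assertion of Lemma 5(b) and the fact that the constant one is a sum of profiles. The coefficients satisfy $|z_S^\nu|\le1$ for large $n$, and they depend only on $\lambda^{1-\nu}$.

*Step 2: design densities.* Let $\ell_\lambda$, $\lambda\in\mathcal L$, be the Lagrange polynomials of the grid. Define $b_\lambda\in\mathcal P$ by

$$1+b_\lambda(\zeta)=\sum_{\lambda'\in\mathcal L}\ell_\lambda(\lambda'+\zeta).$$

For every polynomial $P$ of degree at most $N$,

$$\sum_{\lambda\in\mathcal L}\{1+b_\lambda(\zeta)\}P(\lambda)=\sum_{\lambda\in\mathcal L}P(\lambda+\zeta).\tag{6.10}$$

Put $\zeta^\nu_\iota=(c_2/c_1)z^\nu_{S(\iota)}G^\nu_\iota$. Apply Lemma 4(b) to a small fixed multiple of $G^\nu_\iota$, and let $\Phi^\nu_\iota$ be the resulting mixture. It does not depend on the $\lambda$'s.If $c_2$ is small enough, then $|\zeta_\iota^\nu|\le1$. Moreover, by Lemma 4(b), for each value of the $\lambda$'s the function

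$$\Phi^\nu_\iota\,\{1+b_{\lambda^\nu_\iota}(\zeta^\nu_\iota)\}$$

agrees on good designs with the moment function of a random product of factors.

Under hypothesis $\nu$, first draw the $\lambda$'s. Then, independently for each $\iota$, draw one product with this moment function and one with moment function $\Phi_\iota^{1-\nu}$. Let $\tilde p$ be the product of all these draws.

Bounded overlap gives $\|\tilde p-1\|_{C^\kappa}\le C/A$. For large $A$, the density $p=\tilde p/\int\tilde p$ therefore satisfies A4 and is at most $2$. Reweight the joint prior of $(\lambda,\tilde p)$ by $(\int\tilde p)^n$ and normalize it. Let $\mathbb P^\nu$ be the resulting mixture of i.i.d. models with regression function $f^\nu$ and design density $p$.

*Step 3: comparison.* The reweighting cancels the normalization of $p$. On good designs, the joint density of $(\mathbf x,\lambda)$ under hypothesis $\nu$ is thus proportional to

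$$\prod_\iota\Phi^0_\iota(\mathbf x)\,\Phi^1_\iota(\mathbf x)\,\{1+b_{\lambda^\nu_\iota}(\zeta^\nu_\iota)\}.$$

Take $P=1$ in (6.10). It shows that, given that the design is good, $\mathbf x$ has the same law under both hypotheses. It also shows that $\lambda^{1-\nu}$ remains uniform given $\mathbf x$.

Given $\mathbf x$ and $\lambda^{1-\nu}$, the $\lambda^\nu_\iota$ are independent. By (6.10), each has the same first $N$ moments as a uniform variable on $\mathcal L$ shifted by $\zeta^\nu_\iota$.

Replace them by these shifted variables, one at a time. Each enters the mean of $(Y_1,\dots,Y_n)$ through a vector of length $O(H^\beta)$, and at most $Cn$ of these vectors are nonzero. Taylor expansion of the Gaussian density shows that each replacement costs $O(H^{\beta(N+1)})$ in total variation. By (6.8), the total cost is $o(1)$.

After the replacement, all the $\lambda$'s are uniform, and by Lemma 5(b) the mean of $Y_i$ is

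$$f^\nu(x_i)+\tau\sum_Sz_S^\nu\,\Gamma^\nu_S(x_i).$$

By (6.9), this differs from $f^*(x_i)$ by at most $\tau R_i^\nu$.

Hence, given a good $\mathbf x$, both hypotheses are close to the same law, namely that of $f^*(\mathbf x)+\varepsilon$ with uniform $\lambda$'s. The total variation distance is at most $o(1)+\tau|R^\nu|/\sigma$. Good designs have probability $1-o(1)$ under both mixtures, so Lemma 5(a) gives

$$\|\mathbb P^0-\mathbb P^1\|_{TV}\le o(1)+C\tau/\delta=o(1)+Cc_2 .$$

The constant $C$ is uniform in small $c_2$. Choose $c_2$ so that this distance is at most $1/2$. The two mixtures have degrees at distance $c_2\delta$, and Le Cam's inequality gives $\mathcal R_n\ge c\delta$. ∎

**Proof of Corollary 4.** If $q\le2s$, then $\rho_r\ge1/2$ for every $r$. If $q>2s$, then $\bar\rho\le\rho_1<1/2$. This proves (i).

For (ii), it suffices to show that $\bar\rho\le\rho$. This is immediate if $m\le2$. If $\kappa=0$, then $\rho_r=\rho_r'$ for all $r$. These values are monotone in $r$, which also gives (iii).

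Finally, let $m\ge3$ and $\kappa\ge\beta/4$, so that $\vartheta\le3/4$. By (6.4), $b_1+b_2+b_3<4J^*$. Therefore

$$b_3\le\frac{4\vartheta^2}{1+\vartheta+\vartheta^2}\,J^*<J^* .$$

The maximum in (6.4), and hence the minimum in (2.3), is attained at some $r\le2$. ∎

**Proof of Corollary 5.** Monotonicity and homogeneity give

$$|\log f_j(x)-\log f_j(x')|\le\alpha_j\max_k|\log x_k-\log x_k'| .$$

So A3 holds with $\beta=1$ and a larger $B$, and Theorem 1 applies with $\kappa=0$.

In the proof of Theorem 3, each coefficient function is defined on all of $\mathbb R^q$, and it differs from one by $O(c_1)$ in Lipschitz norm. Since $T$ is the logarithm of the geometric mean, every input elasticity of $f_j$ equals $\alpha_j/d+O(c_1)$. This is positive for small $c_1$. The functions used in the lower bound thus satisfy free disposal, and the same bound holds. ∎

## References

Aronow, P. M. and P. Lopatto (2026). Preprint on variance estimation under rough random design (cited from memory).

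Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* 60.

Dobriban, E., R. Mukherjee, J. M. Robins and Z. Wang (2026). Preprint on two-scale variance estimation in random-design regression (cited from memory).

Fan, J. and T. Huang (2005). Profile likelihood inferences on semiparametric varying-coefficient partially linear models. *Bernoulli* 11.

Härdle, W., W. Kim and G. Tripathi (2001). Nonparametric estimation of additive models with homogeneous components. In *Economics Essays: A Festschrift for Werner Hildenbrand*. Springer.

Kennedy, E. H., S. Balakrishnan, J. M. Robins and L. Wasserman (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics* 52.

Kerkyacharian, G. and D. Picard (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics* 24.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

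Pólya, G. (1922). On the mean-value theorem corresponding to a given linear homogeneous differential equation. *Transactions of the American Mathematical Society* 24.

Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. *Econometrica* 56.

Tchetgen, E., L. Li, J. Robins and A. van der Vaart (2008). Minimax estimation of the integral of a power of a density. *Statistics and Probability Letters* 78.

Tripathi, G. and W. Kim (2003). Nonparametric estimation of homogeneous functions. *Econometric Theory* 19.
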